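# Sampling a Hidden DNF with Membership Queries from One Arbitrary Example per Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical structural testing needs uniformly random feasible paths, but the tester only holds a few feasible paths and a solver that checks one path at a time. We study the case where the feasible region is a union of $K$ unknown conjunctions, of arbitrarily small measure. Membership queries and one arbitrary example per conjunction are shown to suffice for approximate sampling and counting in polynomial time, under any known product distribution. The result applies to structured programs whose loops have been unrolled, while graphs with jumps can require exponentially many queries. When conditions may prescribe sets of values among $q$, uniform sampling from one example per subconcept remains polynomial for fixed $q$, and the optimal exponent is $\Theta(\log q)$.

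## 1 Introduction

Many testing methods start from a few valid objects and modify them to obtain more. In statistical structural testing [2], the objects are the feasible paths of a control flow graph, which may form a minute fraction of all paths. Baskiotis, Sebag and Gaudel [1] model the feasible region as a disjunction of conjunctive subconcepts, and generate new paths from the known ones with the help of a constraint solver. They leave open the distribution of the generated paths, and the limits of active learning for very imbalanced concepts in structured spaces as compared with continuous ones.

This paper asks when a handful of examples can be turned into a *uniform* generator. The examples are arbitrary. They may be chosen by an adversary, and they do not say which subconcept they belong to. This is a real obstacle, since an example may lie where many subconcepts overlap, and a walk started there may be drawn away from the subconcept that matters. For DNF formulas, the best previous guarantee known to us from an arbitrary example takes quasi-polynomial time and reaches one unspecified term [4].

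Three results are proved.

- For a union of $K$ conjunctions under a known product distribution, membership queries and one example per conjunction give approximate sampling and counting in polynomial time. If some conjunctions have no example, the same holds for a union of true conjunctions that includes all those which have one (Theorem 2). This covers the feasible paths of structured programs with unrolled loops.
- For a union of $K$ boxes in $[q]^n$ under the uniform distribution, with an example in every box, the cost is $(nK)^{O(\log q)}$ at constant accuracy, times a polynomial in the number of examples (Theorem 3).
- The exponent $\log q$ is necessary. Exponentially many queries can be necessary for acyclic graphs with jumps, and for unions of boxes in $\mathbb R^n$ (Theorem 1).

Section 2 defines the problem. Section 3 gives the lower bounds and the algorithm for conjunctions. Section 4 deals with boxes, and Section 5 discusses related work and limitations.

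## 2 Position of the problem

Let $X=X_1\times\dots\times X_n$, where $n\ge2$ and each $X_i$ is finite with at least two values. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$ be a known distribution on $X$, and $B$ an integer such that $\mu(y)\ge2^{-B}$ for all $y$. A *conjunction* fixes the values of some coordinates and leaves the others free. A *box* is a product of nonempty subsets of the $X_i$.

The feasible region is $F=C_1\cup\dots\cup C_K$, where the *subconcepts* $C_j$ are unknown conjunctions or boxes and may overlap. The algorithm receives $K$, an oracle for membership in $F$, and a nonempty set $S\subseteq F$ of *seeds*. A subconcept is *represented* if it meets $S$, and $F_S$ denotes the union of the represented subconcepts. Some restriction to $F_S$ is unavoidable, since a conjunction fixing half of the coordinates can be hidden far from all seeds.

**Definition:** *Sampler.*
Let $0<\varepsilon,\delta\le1/2$. An $(\varepsilon,\delta)$-sampler for $G\subseteq F$ outputs a number $Z$ and a *generator*, that is, a randomized procedure which may call the oracle and always returns a point of $F$. With probability at least $1-\delta$,

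- $|Z-\mu(G)|\le\varepsilon\mu(G)$, and
- the law of the generator is within total variation distance $\varepsilon$ of $\mu(\cdot\mid G)$.

Running times are expected numbers of oracle calls and arithmetic operations, real powers included. They bound both the construction and each call to the generator. Throughout, $\xi=\varepsilon/100$ and $\sigma=|S|$.

## 3 Overview

Paths are first encoded as points of a product space, and we show that the structure of the program cannot be dispensed with. A general way of building samplers from stopped random walks is then described and applied to conjunctions.

### 3.1 Decision tables

In an acyclic control flow graph, a *path concept* is the set of all entry-to-exit paths that contain a prescribed list of edges. It is a conjunction of conditions on the successor attributes of [1].

A program is *structured* if it is built from instructions by sequencing and `if-then-else`. Loops with a fixed iteration bound are unrolled into nested conditionals. Let $n$ be the number of conditionals after unrolling. A *table* $y\in\{0,1\}^n$ selects a branch at every conditional, reached or not, and thus determines a path.

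Let $\mu_v$ choose each branch of the conditional $v$ with probability proportional to the number of paths through that branch. By induction on the program, the path of a $\mu$-random table is uniform. There are at most $2^n$ paths, so one can take $B=n^2$.

A path contains a given edge exactly when its table selects the branches that enclose this edge. Hence a nonempty path concept corresponds to a conjunction on tables. A seed path is converted into any table that produces it, and a query on a table is a query on its path.

### 3.2 The failure of seeds on unstructured graphs

**Theorem 1:** *Lower bounds.*
Take the uniform measure, $\varepsilon=\delta=1/4$, and one seed lying in every subconcept. In the worst case, the expected number of queries needed to build a sampler for $F$ and call its generator once is at least

1. $2^{\Omega(\sqrt N)}$ for unions of $O(\sqrt N)$ path concepts in acyclic graphs with $N$ nodes;
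2. $\Omega(2^{n/2})$ for unions of $n+1$ axis-parallel boxes in $\mathbb R^n$;
3. $(nK)^{c\log q}$ for unions of $K$ boxes in $[q]^n$, for every $q\ge513$ and infinitely many $(n,K)$, where $c>0$ is an absolute constant.

*Proof.*
As in [6], the target is hidden behind known subconcepts. Let $r\ge4$, $d\ge1$, $n=rd\ge16$ and $p=4^r$. Work in $\{-p,\dots,p\}^n$ with seed $0$.

There is a family $\mathcal I$ of at most $n4^d$ subsets of $[n]$, each of size $d$, such that every set of size at least $n/2$ contains a member of $\mathcal I$. Indeed, a random $d$-set lies in a given such set with probability at least $4^{-d}$, and $2^n(1-4^{-d})^{n4^d}<1$. When $d=1$, take all singletons. For $\omega\in\{\pm1\}^n$, put
$$T_\omega=\{y:\omega_iy_i\ge0\text{ for all }i\},\qquad D=\bigcup_{I\in\mathcal I}\{y:y_I=0\},\qquad F_\omega=D\cup T_\omega .$$
Each box of $D$ has size $(2p+1)^{n-d}\le2^n(p+1)^n4^{-n}=2^{-n}|T_\omega|$. Therefore $|D|\le n2^{-n/2}|T_\omega|\le|T_\omega|/16$, and a sampler for $F_\omega$ outputs a point of $T_\omega\setminus D$ with probability at least $15/16-1/2=7/16$. If it makes at most $Q$ queries in expectation, it does so within $8Q$ queries with probability at least $5/16$.

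Now run it for at most $8Q$ queries with the oracle of $D$, and let $\omega$ be uniform. This run agrees with the run on $F_\omega$ until a point of $T_\omega\setminus D$ is queried. A point outside $D$ has more than $n/2$ nonzero entries, so it belongs to $T_\omega$ with probability at most $2^{-n/2}$. Counting the output as one more query gives $(8Q+1)2^{-n/2}\ge5/16$. Thus $Q=\Omega(2^{n/2})$.

For (3), take the largest $r$ with $2\cdot4^r+1\le q$, and $d\ge r$ large. Then $nK=2^{O(d)}$, while $n/2=\Omega(d\log q)$.

For (2), take $d=1$ and replace each value by the unit interval centered on it.

For (1), take $d=1$ and put $n$ blocks in series. A block is a path $v_0v_1v_2v_3$ with two detours, one from $v_0$ to $v_2$ and one from $v_1$ to $v_3$. Each detour is a sequence of $2n$ conditionals, and so has $p$ paths. No path uses both detours. Number the paths through the first detour $1,\dots,p$, those through the second $-1,\dots,-p$, and the direct path $0$. The conditions $y_i\ge0$, $y_i\le0$ and $y_i=0$ then say that the path uses $v_2v_3$, $v_0v_1$ and $v_1v_2$ respectively. So $F_\omega$ is a union of $n+1$ path concepts in a graph with $\Theta(n^2)$ nodes. ∎

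### 3.3 Stopped walks

**Definition:** *Ladder.*
A ladder at scale $m>0$ is a finite Markov chain $P$ with positive weights $W$ such that $W(\alpha)P(\alpha,\alpha')$ is symmetric. It has a *root* $o$ of weight $1$, and for each $y\in F$ a *top state* $[y]$ of weight $\mu(y)/m$.

A *run* with parameter $\tau$ starts at $o$ and, before each step, stops with probability $1/(\tau+1)$. Its expected length is $\tau$. Write the probability that it ends at $\alpha$ as $g(\alpha)W(\alpha)$, and let $\gamma=g(o)$.

**Proposition 1:** *The final density is bounded and smooth.*
One has $0\le g\le\gamma\le1$ and
$$\mathcal E(g):=\frac12\sum_{\alpha,\alpha'}W(\alpha)P(\alpha,\alpha')\,(g(\alpha)-g(\alpha'))^2\le\frac1\tau .$$

*Proof.*
The final law $\pi$ satisfies $(\tau+1)\pi=\delta_o+\tau\pi P$. By reversibility, this reads $g+\tau(g-Pg)=\mathbf 1_o$. A maximum of $g$ at $\alpha\ne o$ would give $g(\alpha)\le0$, which is impossible. Taking the $W$-weighted inner product with $g$ gives $\|g\|^2+\tau\mathcal E(g)=\gamma\le1$. ∎

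The chain is never required to mix. The bound $g\le\gamma$ prevents any point from being oversampled, so it only remains to show that $g$ is close to $\gamma$ on the large subconcepts.

A ladder is *$\Lambda$-accurate for $G$* if
$$\gamma\ge\frac1\Lambda\qquad\text{and}\qquad\sum_{y\in F}\frac{\mu(y)}m\,\bigl|g([y])-\gamma\mathbf 1_G(y)\bigr|\le\xi\gamma. \tag{1}$$
Let $\mathcal M=\{1,1/2,\dots,2^{-B}\}$.

**Proposition 2:** *From ladders to a sampler.*
Let $G\subseteq F$ be nonempty. Suppose that a ladder is given for each $m\in\mathcal M$, and that those with $m\ge\mu(G)$ are $\Lambda$-accurate for $G$. Then an $(\varepsilon,\delta/2)$-sampler for $G$ is obtained with $\mathrm{poly}(B,\Lambda,1/\varepsilon,\log(1/\delta))$ runs.

*Proof.*
Let $\beta$ be the probability of ending at a top state, and $\rho=\mu(G)/m$. At every scale, compute estimates $\hat\beta,\hat\gamma$ of $\beta,\gamma$ to within $\xi/\Lambda$, with total failure probability $\delta/2$. When $m\ge\mu(G)$, (1) gives $|\beta-\rho\gamma|\le\xi\gamma$, and hence $|\hat\beta/\hat\gamma-\rho|\le4\xi$.

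Select the largest $m$ with $\hat\beta\ge\hat\gamma/3$. The scale with $1/2<\rho\le1$ passes this test. So the selected scale has $m\ge\mu(G)$, and therefore $\rho\ge1/3-4\xi>1/4$. Then $Z=m\hat\beta/\hat\gamma$ has relative error at most $16\xi$.

The generator repeats runs at this scale until one ends at a top state $[y]$, and returns $y$. By (1), the law of $y$ is within $\xi/\rho\le4\xi$ of $\mu(\cdot\mid G)$. After $\lceil5\Lambda\ln(2/\varepsilon)\rceil$ failures it returns a seed instead. Since $\beta\ge1/(5\Lambda)$, this happens with probability at most $\varepsilon/2$. ∎

### 3.4 Tempering around the seeds

In the rest of Section 3, the subconcepts are conjunctions. The aim is to move gradually from a seed to $\mu$ without changing the ranking of the conjunctions that contain the seed.

**Definition:** *Mutation law.*
For $x\in X$ and $\theta\in[0,1]$, let $p_i=\mu_i(x_i)$. Under $\nu_{x,\theta}$ the coordinates are independent. Coordinate $i$ equals $x_i$ with probability $p_i^\theta$, and is otherwise drawn from $\mu_i$ conditioned to differ from $x_i$. Thus $\nu_{x,0}=\delta_x$ and $\nu_{x,1}=\mu$.

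**Proposition 3:** *Mutation preserves the ranking.*
Every conjunction $C$ satisfies $\nu_{x,\theta}(C)\le\mu(C)^\theta$, with equality if $x\in C$.

*Proof.*
Both sides are products over the coordinates fixed by $C$. A coordinate fixed to $x_i$ contributes $p_i^\theta$ to both. A coordinate fixed to $a\ne x_i$ contributes $\mu_i(a)(1-p_i^\theta)/(1-p_i)\le\mu_i(a)\le\mu_i(a)^\theta$ to the left side. ∎

The *tempering ladder* for $(S,m)$ is a simulated tempering chain [9]. Let $L=2B$. For $x\in S$, $0\le\ell\le L$ and $y\in F$, give the triple $(x,\ell,y)$ the weight
$$w(x,\ell,y)=\sigma^{-1}m^{-\ell/L}\,\nu_{x,\ell/L}(y),$$
and discard the triples of weight zero. We call $\ell$ the *level* and $y$ the *point* of the triple. A move from $(x,\ell,y)$ is made as follows.

- With probability $1/2$, pick $i$ uniformly and redraw $y_i$ from the $i$-th factor of $\nu_{x,\ell/L}$. Accept if the new point is feasible.
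- With probability $1/4$ each, propose $\ell'=\ell\pm1$. Accept with probability $\min\{1,w(x,\ell',y)/w(x,\ell,y)\}$, where missing triples have weight zero.

These moves are reversible with respect to $w$. Now merge the $\sigma$ triples $(x,0,x)$ into the root. For each $y$, merge the $\sigma$ triples $(x,L,y)$ into $[y]$. From a merged state, choose one of its triples uniformly and then move.

Triples that are merged have equal weights, so the result is a ladder at scale $m$. Its form $\mathcal E(g)$ equals the corresponding sum over moves between triples. Each step costs at most one query.

**Proposition 4:** *Large represented subconcepts are filled.*
Let $C$ be a represented subconcept with $\mu(C)\ge\eta m$, where $0<\eta\le1$. Then
$$\gamma-\mathbb E_{y\sim\mu(\cdot\mid C)}\,g([y])\le\sqrt{\frac{24\,nL\sigma}{\eta\tau}} .$$

*Proof.*
Fix $x\in S\cap C$. Let $\pi_\ell=\nu_{x,\ell/L}(\cdot\mid C)$, which is a product law on the free coordinates of $C$. By Proposition 3, for $y\in C$,
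$$w(x,\ell,y)=\sigma^{-1}(\mu(C)/m)^{\ell/L}\pi_\ell(y)\ge\frac\eta\sigma\,\pi_\ell(y).$$
Write $g_\ell(y)=g(x,\ell,y)$, and let $\bar g_\ell$ and $v_\ell$ be its mean and variance under $\pi_\ell$. Put
$$\psi_\ell=\sum_y\min\{\pi_\ell(y),\pi_{\ell+1}(y)\}\,(g_\ell(y)-g_{\ell+1}(y))^2 .$$

The Efron–Stein inequality [10] states that $\operatorname{Var}f(Y)\le\frac12\sum_i\mathbb E(f(Y)-f(Y^{(i)}))^2$ when $Y$ has independent coordinates and $Y^{(i)}$ redraws the $i$-th one. Redrawing a free coordinate of $C$ is always accepted from a point of $C$. Keeping in $\mathcal E(g)$ only the moves that have seed $x$ and stay in $C$, we get
$$\mathcal E(g)\ge\frac\eta\sigma\Bigl(\frac1{2n}\sum_\ell v_\ell+\frac14\sum_\ell\psi_\ell\Bigr). \tag{2}$$

The total variation distance between $\pi_\ell$ and $\pi_{\ell+1}$ is at most
$$\sum_i\bigl(p_i^{\ell/L}-p_i^{(\ell+1)/L}\bigr)\le\frac{\ln(1/\mu(x))}L\le\frac12 .$$
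So the measure $\min\{\pi_\ell,\pi_{\ell+1}\}$ has mass at least $1/2$. Square the identity
$$\bar g_\ell-\bar g_{\ell+1}=(\bar g_\ell-g_\ell)+(g_\ell-g_{\ell+1})+(g_{\ell+1}-\bar g_{\ell+1})$$
and integrate it against this measure. This gives $(\bar g_\ell-\bar g_{\ell+1})^2\le6(v_\ell+\psi_\ell+v_{\ell+1})$. By Cauchy–Schwarz and (2),
$$(\bar g_0-\bar g_L)^2\le L\Bigl(12\sum_\ell v_\ell+6\sum_\ell\psi_\ell\Bigr)\le\frac{24\,nL\sigma}\eta\,\mathcal E(g).$$
Since $\bar g_0=\gamma$, Proposition 1 concludes. ∎

### 3.5 Growing the training set

The walk may still be lost in an unrepresented subconcept much larger than the represented ones. But its final point is then a seed for that subconcept, and a new subconcept can be gained at most $K$ times. Set
$$\Lambda=2(L+1)K,\quad\zeta=\frac\xi{2\Lambda},\quad\eta=\frac\zeta K,\quad R=\Bigl\lceil\frac{2K}{\zeta\delta}\Bigr\rceil,\quad\tau=\frac{24\,nL\sigma}{\eta^3}.$$
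Only $\tau$ depends on the current number of seeds.

```
Algorithm Grow
Input: seeds S0
  S := S0; draw r uniformly in {0, ..., R-1}
  Repeat r times:
      For each scale m, do one run of the tempering ladder for (S, m)
      Add to S the points of all final states other than the root
Return S
```
**Fig. 1.** Algorithm Grow.

**Theorem 2:** *Sampling a union of conjunctions.*
Let $F$ be a union of $K$ conjunctions, and let $S_0\subseteq F$ be any nonempty set. In time polynomial in $\sum_i|X_i|$, $B$, $K$, $|S_0|$, $1/\varepsilon$ and $1/\delta$, one can construct a set $S$ with $S_0\subseteq S\subseteq F$ together with an $(\varepsilon,\delta)$-sampler for $F_S$. In particular, if $S_0$ meets every conjunction, this is a sampler for $F$.

*Proof.*
Call $S$ *stable* if, at every scale in $\mathcal M$, a run ends at a state whose point is outside $F_S$ with probability at most $\zeta$. The root counts as inside.

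Imagine that Grow (Fig. 1) executes all $R$ rounds. A round that starts from an unstable set adds a new represented subconcept with probability greater than $\zeta$. The expected number of such rounds is therefore at most $K/\zeta$. Since $r$ is uniform, the returned set is unstable with probability at most $K/(\zeta R)\le\delta/2$. Its size is at most $|S_0|+R(B+1)$.

Let $S$ be stable and $m\ge\mu(F_S)$. By Proposition 3, the states of level $\ell$ whose point is in $F_S$ have total weight at most
$$\sum_{C\text{ represented}}(\mu(C)/m)^{\ell/L}\le K .$$
As $g\le\gamma$, it follows that $1-\zeta\le\gamma(L+1)K$. Hence $\gamma\ge1/\Lambda$.

Consider now the sum in (1), with $G=F_S$. The points outside $F_S$ contribute at most $\zeta$. The other points contribute at most
$$\sum_{C\text{ represented}}\frac{\mu(C)}m\Bigl(\gamma-\mathbb E_{\mu(\cdot\mid C)}\,g([y])\Bigr).$$
Each term is at most $\eta$. This is immediate if $\mu(C)<\eta m$, and otherwise follows from Proposition 4 and $\mu(C)\le m$. The total is at most $2\zeta=\xi/\Lambda\le\xi\gamma$. The ladder is thus $\Lambda$-accurate for $F_S$, and Proposition 2 applies. ∎

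With Section 3.1, this gives the following.

**Corollary 1:** *Structured programs.*
Suppose that the feasible paths of a structured program form a union of $K$ path concepts, and that the seeds include a path of each. Then the feasible paths can be sampled almost uniformly and counted approximately, in time polynomial in the size of the unrolled program, $K$, the number of seeds, $1/\varepsilon$ and $1/\delta$.

Theorem 2 also settles the cost of list-decoding a term, for which [4] obtains $(nK)^{O(\log nK)}$.

**Corollary 2:** *List-decoding a term.*
Given one satisfying assignment of a Boolean $K$-term DNF, $K\ge2$, and membership queries, one can compute in time $n^{O(\log K)}$ a list that contains one of its terms with probability $0.9$. A list of size $n^{\Omega(\log K)}$ is necessary when $K\le2^{\sqrt n}$.

*Proof.*
We use a device from [11]. Let $k=\lceil\log_2n\rceil+2$. Apply Theorem 2 to the uniform measure, with $\varepsilon=K^{-k}/(4k)$ and $\delta=1/20$. The largest represented term $C$ holds at least a $1/K$ fraction of $F_S$. With probability at least $K^{-k}/2$, $k$ uniform points of $F_S$ all lie in $C$ and show both values on each free coordinate. Their least general generalization is then $C$. With the generator, this probability is still at least $K^{-k}/4$, so $12K^k$ trials suffice.

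Conversely, let $j=\lfloor\log_2K\rfloor$, and write the constant true function as the $2^j$ terms on a hidden set of $j$ variables. Queries reveal nothing, so the list needs $0.9\binom nj$ entries. ∎

## 4 Set-valued conditions

Let now $X=[q]^n$ with $\mu$ uniform and $B=\lceil n\log_2q\rceil$. The subconcepts are boxes, and all of them are represented.

Mutation no longer preserves the ranking. The box $\{0,1\}^n$ is exponentially larger than $\{0,1,2\}^{0.6n}\times\{0\}^{0.4n}$. Yet it is exponentially lighter when each nonzero entry has weight $1/5$, since $1.2<1.4^{0.6}$.

We therefore let the walk guess the size of its box, and forbid the regions where a wrong guess traps it. These regions are recognized by the test underlying the Divide algorithm of [1]: two points of the same box have only feasible crossovers. Set
$$\eta=\frac\xi{3K},\qquad h=\Bigl\lceil3\ln\frac{8nK}{\eta\delta}\Bigr\rceil,\qquad\lambda=\ln q,\qquad N=K^2q^{44h}.$$

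### 4.1 Counting compatible prefixes

Begin by putting the coordinates in a uniformly random order. For a box $C=\prod_iC_{(i)}$, let $c_t=\prod_{i\le t}|C_{(i)}|$. A subconcept $C$ is *large* if $|C|\ge\eta|U|$ for every subconcept $U$.

**Definition:** *Compatibility.*
A *mask* in $\{0,1\}^t$ defines a crossover of $u,u'\in[q]^t$, by choosing each coordinate from $u$ or from $u'$. Given a seed $x$, a prefix $u$ is *feasible* if its completion $u\,x_{>t}$ is in $F$. A feasible prefix $u'$ is *compatible* with $u$ if at least half of the masks give feasible crossovers.

**Proposition 5:** *Few prefixes are compatible with a typical one.*
With probability at least $1-\delta/4$ over the order, the following holds for every large $C$. For all but an $\eta$ fraction of the points $y\in C$, for every seed and every $t$, at most $Nc_t$ prefixes are compatible with $y_{\le t}$.

*Proof.*
If $Y$ is a sum of independent variables in $[0,1]$, Markov's inequality applied to $e^{\pm Y}$ gives
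$$\Pr(Y\ge2\mathbb EY+h)\le e^{-h},\qquad\Pr(Y\le\mathbb EY/2-h)\le e^{-h}. \tag{3}$$
The same bounds hold for sampling without replacement, because this does not increase the expectation of a convex function of the sum [13, Theorem 4].

Fix a large $C$. For each subconcept $U$, define
$$a_i(U)=\ln^+\frac{|U_{(i)}|}{|C_{(i)}|},\qquad b_i(U)=\ln^+\frac{|C_{(i)}|}{|U_{(i)}|},\qquad e_i(U)=\frac{|C_{(i)}\setminus U_{(i)}|}{|C_{(i)}|},$$
where $\ln^+=\max(0,\ln)$. A subscript $\le t$ denotes the sum over $i\le t$. We have $a_i,b_i\in[0,\lambda]$. Moreover $b_i\le2\lambda e_i$, because $\ln(1/z)\le2\lambda(1-z)$ on $[1/q,1]$ by convexity.

*Choice of the order.* As $C$ is large, $a_{\le n}(U)\le b_{\le n}(U)+\ln(1/\eta)$. So $\mathbb Ea_{\le t}(U)\le\mathbb Eb_{\le t}(U)+\ln(1/\eta)$ over the order. Apply (3) to $a_{\le t}/\lambda$ and $b_{\le t}/\lambda$, and use $2\ln(1/\eta)\le h\lambda$. Except with probability $2nK^2e^{-h}\le\delta/4$,
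$$a_{\le t}(U)\le4b_{\le t}(U)+6h\lambda\qquad\text{for all large }C,\text{ all }U\text{ and all }t. \tag{4}$$
Assume (4) from now on.

*Typical points.* Call $y\in C$ *typical* if, for all $U$ and $t$, at least $e_{\le t}(U)/2-h$ indices $i\le t$ have $y_i\notin U_{(i)}$. By (3), the atypical points form a fraction at most $nKe^{-h}\le\eta$ of $C$.

*Counting.* Let $y$ be typical and $u'$ compatible with $y_{\le t}$. Some subconcept $U$ contains the completed crossover for at least a $1/(2K)$ fraction of the masks. Each index where $y_i$ or $u'_i$ lies outside $U_{(i)}$ forces one bit of such a mask. So there are at most $\log_2(2K)\le h$ such indices. Typicality gives $e_{\le t}(U)\le4h$. Hence $b_{\le t}(U)\le8h\lambda$, and $a_{\le t}(U)\le38h\lambda$ by (4).

The completion of $u'$ lies in some subconcept $V$. Put $\kappa=1/(4q^2)$. For fixed $U$ and $V$, the number of $u'\in\prod_{i\le t}V_{(i)}$ with at most $h$ coordinates outside $U$ is at most
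$$\kappa^{-h}\prod_{i\le t}f_i,\qquad\text{where }f_i=|V_{(i)}\cap U_{(i)}|+\kappa\,|V_{(i)}\setminus U_{(i)}| .$$
If $|V_{(i)}|\le|C_{(i)}|$, then $f_i/|C_{(i)}|\le e^{-b_i(V)}$. Otherwise $b_i(V)=0$ and $a_i(V)\ge1/q$, so that
$$f_i/|C_{(i)}|\le e^{a_i(U)}+\frac1{4q}\le e^{a_i(U)+a_i(V)/4}.$$
In both cases,
$$\ln\bigl(f_i/|C_{(i)}|\bigr)\le a_i(U)+a_i(V)/4-b_i(V).$$
By (4) applied to $V$, the sum of the right side over $i\le t$ is at most $40h\lambda$. Since $\kappa^{-h}\le q^{4h}$, each pair $(U,V)$ accounts for at most $q^{44h}c_t$ prefixes. ∎

### 4.2 Divide to exclude

The *prefix ladder* is a walk on partial solutions, in the manner of [12]. Its *inner states* are the tuples $(x,t,u,k)$, where $x\in S$, $1\le t<n$, $u\in[q]^t$ is feasible for $x$, and $0\le k\le B$. Such a state has weight $2^{-k}$. Edges join

- the root to all inner states with $t=1$;
- $(x,t,u,k)$ to $(x,t+1,ua,k')$, for all $a$ and $k'$;
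- $(x,n-1,u,k)$ to $[ua]$, for all $a$.

Each state has at most $\Delta=2\sigma q(B+1)$ potential neighbors. A step from $\alpha$ proposes each of them with probability $1/\Delta$. If the proposed state $\alpha'$ exists, the move is accepted with probability $\min\{1,W(\alpha')/W(\alpha)\}$. So $W(\alpha)P(\alpha,\alpha')=\min\{W(\alpha),W(\alpha')\}/\Delta$ on every edge. Set
$$J=\sigma n(B+1)K,\quad\Lambda=\frac{104\,nNK(J+1)(B+1)}{\eta\delta},\quad M=\lceil\log_2\Lambda\rceil,\quad\tau=\frac{n\Delta\Lambda^2}{\eta^3}.$$

To *record* an inner state $(x,t,u',k)$, draw and store $M$ independent uniform masks. The record *bans* every state $(x,t,u,k)$ for which all $M$ crossovers of $u$ and $u'$ are feasible. Banned states are deleted from the ladder. Checking whether a proposed state is banned takes at most $M$ queries per record.

```
Algorithm Exclude
Input: the prefix ladder at scale m
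  Repeat at most J+1 times:
      Estimate γ to within 1/Λ from independent runs
      If the estimate is at least 2/Λ, stop
      Do one more run; if it ends at an inner state, record that state
Return the current ladder
```
**Fig. 2.** Algorithm Exclude.

**Theorem 3:** *Sampling a union of boxes.*
Let $F$ be a union of $K$ boxes in $[q]^n$, with $\mu$ uniform, and let $S$ meet every box. There is an $(\varepsilon,\delta)$-sampler for $F$ with running time
$$\mathrm{poly}(|S|)\cdot\Bigl(\frac{nK}{\varepsilon\delta}\Bigr)^{O(\log q)}.$$

*Proof.*
Run Exclude (Fig. 2) at every scale in $\mathcal M$. Use enough runs for all estimates to be correct except with probability $\delta/8$, and assume the conclusion of Proposition 5. Fix $m\ge\mu(F)$. Call a round *safe* if $\gamma\le3/\Lambda$ at its start. With correct estimates, every round that does not stop is safe.

*The loop stops.* A record bans all states with the same $(x,t,k)$ whose completion shares a box with its own. Since a banned state is never recorded, there are at most $K$ records per triple $(x,t,k)$, and at most $J$ in all.

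The root and the top states have total weight at most $2$. So the last run of a safe round misses the inner states with probability at most $6/\Lambda$. If this never happens, the loop stops within $J+1$ rounds, with $\gamma\ge1/\Lambda$.

*Large boxes are spared.* For each large $C$, fix a seed $x\in C$ and let $k_t=\lfloor\log_2c_t\rfloor$. The *route* of $y\in C$ is the path
$$o,\ (x,1,y_{\le1},k_1),\ \dots,\ (x,n-1,y_{\le n-1},k_{n-1}),\ [y].$$
Let $y$ be a point for which the bound of Proposition 5 holds. In a safe round, a given state $(x,t,u',k_t)$ is recorded with probability at most $\gamma2^{-k_t}\le6/(\Lambda c_t)$. So the probability of recording such a state with $u'$ compatible with $y_{\le t}$, for some $t$, is at most $6nN/\Lambda$. Any other record bans a state of the route with probability at most $2^{-M}\le1/\Lambda$. The route is therefore cut with probability at most $7nN/\Lambda$ per safe round.

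By Markov's inequality, safe rounds cut the routes of more than a further $\eta$ fraction of some large box with probability at most $7nNK(J+1)/(\eta\Lambda)$. This event and the failure event of the previous step, summed over all scales, have probability at most $\delta/8$. Outside the failure events listed so far, the final ladder has $\gamma\ge1/\Lambda$, and routes are intact for a $1-2\eta$ fraction of each large box.

*The ladder is accurate.* Let $\mu(C)\ge\eta m$. Then $C$ is large, since $m\ge\mu(F)$. The $t$-th edge of a route is used by a $1/c_t$ fraction of $C$, and both its ends have weight at least $\eta/c_t$. Apply Cauchy–Schwarz along the $n$ edges of each intact route, and average over $y\in C$. With Proposition 1, this gives
$$\mathbb E_{y\in C}\bigl[\mathbf 1_{\text{intact}}\,(\gamma-g([y]))^2\bigr]\le\frac{n\Delta}\eta\,\mathcal E(g)\le\frac{\eta^2}{\Lambda^2}\le\eta^2\gamma^2 .$$
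Each point whose route is cut contributes at most $\gamma$ to $\gamma-g([y])$. Hence $\mathbb E_{y\in C}[\gamma-g([y])]\le3\eta\gamma$.

Such a box thus contributes at most $3\eta\gamma$ to the sum in (1). A box with $\mu(C)<\eta m$ contributes at most $\eta\gamma$. The sum is at most $3K\eta\gamma=\xi\gamma$, so the ladder is $\Lambda$-accurate for $F$.

Proposition 2 now gives the sampler, with total failure probability at most $\delta/4+\delta/8+\delta/8+\delta/2=\delta$. The running time is polynomial in $\sigma,n,q,K,1/\varepsilon,1/\delta$ and $N$, and $N=(nK/(\varepsilon\delta))^{O(\log q)}$. ∎

By Theorem 1(3), the exponent is optimal up to a constant factor.

## 5 Discussion and Perspectives

Karp, Luby and Madras [3] count the solutions of a DNF that is given explicitly. Theorem 2 replaces the formula by an oracle and one example per term. It is an analogue, for sampling DNF, of Angluin's identification of regular languages from membership queries and a representative sample [18].

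Several works assume examples drawn from the target distribution itself. De, Diakonikolas and Servedio [11] build a DNF generator from such examples in quasi-polynomial time, without queries. Koehler, Lee and Vuong [15] start Markov chains from them. Chen, Pires, Pitassi and Servedio [14] use them, together with a crossover test, for relative-error testing. Here, producing such examples is the problem to be solved.

The closest work with arbitrary examples is that of Alman, Nadimpalli, Patel and Servedio [4]. Their walk has quasi-polynomial length, and mixes on some term conditionally on an event of inverse quasi-polynomial probability. Their mixing theorem covers all graphs that are unions of expanders, which ours does not. For DNF, Theorem 2 needs polynomial time and no conditioning, and it gives each represented term its correct weight.

The tempering ladder owes much to multimodal sampling. Tempering toward known modes and jumping between them is due to Tawn, Moores and Roberts [16], and the aim of preserving the weights of modes appears in [17]. Lee and Santana-Gijzen [5] prove polynomial bounds for such a chain, by analyzing only a good part of its state space. They assume that each component keeps a significant share of the mass at every temperature around its starting point. Proposition 3 shows that a suitable mutation law provides this balance for the largest conjunctions, wherever the seeds lie. For boxes the balance fails by an exponential factor, and Exclude does without it. The stopped walk is the personalized PageRank of [7], and the use of a small Dirichlet form in place of mixing also appears in [8].

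The results have limits. The polynomials have high degree, no experiment was run, and the generator keeps calling the oracle. Corollary 1 bounds the iterations of each loop, whereas [1] bounds the total path length and indexes attributes by occurrence in the original graph. Finally, a conjunction of many XOR patterns has exponentially many conjunctive subconcepts. Theorem 3 handles this when the patterns lie within known disjoint groups of attributes of bounded size, since their conjunction is then a single box over the groups. Patterns on unknown groups, and a bound on total length, are the natural next cases.
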